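# The power and the limits of linearized robust counterparts under budgeted uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract:** Affine decision rules for two-stage robust linear programs can be strengthened by penalizing constraint violations or by adding conic inequalities. We study what each device achieves in the worst case when the right-hand side is driven by a budgeted uncertainty set with integer budget $\Gamma$.

Ardestani-Jaafari and Delage asked for a compact approximation of the ideal penalty, which is given by the convex hull of the dual vertices. We assume relatively complete recourse and that the uncertainty does not multiply first-stage decisions. For any fixed $\varepsilon>0$, after polynomially many variables that are forced to zero are added, the ideal penalty makes affine rules optimal up to a scaling of the uncertainty set by $1+\varepsilon$. However, it has no compact substitute. On a family of location-transportation problems it needs a scaling of at most 2, whereas every conservative linear or semidefinite model of polynomial size needs $\Omega(\Gamma)$, the order attained without any penalty.

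Conic inequalities do change the order for the multi-item newsvendor problem with correlated demand. If each item has comparable overage and underage costs and comparable nonzero factor loadings, the semidefinite linearized robust counterpart overestimates the worst-case mismatch cost by a factor $O(\Gamma^{1/3})$. Among polynomial-size models in which the loadings enter linearly, no semidefinite program improves on this order and no linear program improves on $\Gamma^{1/2}$. All lower bounds are unconditional and hold when the number of uncertain parameters is large relative to $\Gamma$.

**Keywords:** Two-stage robust optimization, affine decision rules, exact penalties, semidefinite programming, extension complexity

## 1 Introduction

In two-stage robust optimization, a plan is fixed first and corrected once the uncertain data are known. We consider the adjustable robust optimization problem of Ben-Tal et al. (2004) in the form

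$$\text{(ARO)}\qquad \min_{x\in\mathcal X}\ c^\top x+\max_{\delta\in\mathcal U}h(x,\delta),\qquad h(x,\delta):=\min_y\{d^\top y:\ By\ge b(x)+\Psi\delta\},$$

where $b$ is affine and $\mathcal U$ is the budgeted set of Bertsimas and Sim (2004),

$$\mathcal U:=\{\delta\in\mathbb R^n:\ \|\delta\|_\infty\le1,\ \|\delta\|_1\le\Gamma\},\qquad \Gamma\in\{1,\dots,n\}.$$

Write $g_\rho(x):=\max_{\delta\in\mathcal U}h(x,\rho\delta)$ and $g:=g_1$. Since $g$ is hard to evaluate, it is usually replaced with a *conservative approximation* $F\ge g$. In the spirit of Ben-Tal et al. (2009), we say that $F$ has *tightness factor* $\rho\ge 1$ if $g\le F\le g_\rho$ on $\mathcal X$. The plan that $F$ recommends then costs no more than the optimal value of ARO under $\rho\,\mathcal U$.

The standard choice of $F$ comes from affine decision rules. Ardestani-Jaafari and Delage (2019) showed that it coincides with a linearization of the adversary's bilinear program, which they call the linearized robust counterpart (LRC). This led them to two improvements. One adds a semidefinite constraint (SDP-LRC). The other adds inequalities satisfied by the vertices of the dual recourse polyhedron, which amounts to letting the affine rule violate constraints at a price.

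They proved that neither improvement can hurt, but gave no approximation guarantee. Their Remark 1 asks how to find a compact system of inequalities that tightly approximates the convex hull of these vertices. The following example shows what is at stake.

**Example 1 (Location-transportation with lost sales)** *Each facility is identified with the set $e$ of customers that it can serve, and receives a capacity $x_e\ge0$. Once the demands $\zeta_j$ are known, one minimizes the unmet demand:*

$$\min_{s,y\ge0}\Big\{\sum_js_j:\ \ s_j+\sum_{e\ni j}y_{ej}\ge\zeta_j\ \ \forall j,\quad \sum_{j\in e}y_{ej}\le x_e\ \ \forall e\Big\}.\tag{1}$$

*The dual polyhedron is described by $0\le\lambda_j\le1$ and $\pi_e\ge\lambda_j$ for $j\in e$. Its vertices satisfy $\pi_e=\max_{j\in e}\lambda_j$. LRC knows only the inequalities, whereas the hull of the vertices knows every linear consequence of these equations.*

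We make the following contributions.

- **The ideal penalty is nearly exact.** Suppose that recourse is relatively complete. For each fixed $\varepsilon>0$, one can add polynomially many variables that are forced to zero so that affine rules with the hull penalty have tightness factor $1+\varepsilon$ (Theorem 1). This is a structural result and not an efficient algorithm.

- **It has no compact substitute.** On a family of networks for Example 1, the hull penalty has tightness factor 2 with no added variables. For $n$ large relative to $\Gamma$ and $k$, every conservative semidefinite model of size $n^k$ has tightness factor $\Omega(\Gamma/k^2)$ (Theorem 2). Unpenalized affine rules already achieve $\Gamma$. In the worst case, the question of Ardestani-Jaafari and Delage therefore has a negative answer.

- **Conic inequalities obey a cube-root law.** Consider newsvendor problems with bounded ratios between the two mismatch costs of an item and between its nonzero factor loadings. SDP-LRC approximates the worst-case mismatch cost within $O(\Gamma^{1/3})$, and LRC within $O(\Gamma^{1/2})$ (Theorem 3). For large $n$, these orders are optimal among polynomial-size semidefinite and linear models, respectively, in which the loadings enter linearly (Theorem 4).

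The closest guarantees concern covering problems. Bertsimas and Goyal (2012) showed that affine rules are optimal on a simplex and established a square-root bound for general sets. El Housni and Goyal (2021) obtained a nearly logarithmic bound for budgeted sets when the recourse matrix is nonnegative, and showed that the cost ratio can be unbounded for network matrices. Ardestani-Jaafari and Delage (2016) proved that affine rules are exact for the newsvendor problem with uncorrelated demand and an integer budget. The semidefinite models of Xu and Burer (2018) and Hanasusanto and Kuhn (2018) are closely related to SDP-LRC.

It is also known that the vertices of an unbounded polyhedron are hard to generate (Khachiyan et al. 2008). That fact does not exclude an outer approximation good enough for robust optimization, which is what Theorem 2 excludes.

Section 2 defines the models and Section 3 analyzes the ideal penalty. Section 4 presents the tool behind our lower bounds. Sections 5 and 6 treat the two applications, and Section 7 concludes. The longest proof is deferred to Appendix A.

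## 2 The linearized robust counterpart models

We work under the following assumption.

**Assumption 1** *The value $h(x,\delta)$ is finite for all $x\in\mathcal X$ and $\delta\in\mathcal U$.*

Let $\mathcal D:=\{\lambda\ge0:B^\top\lambda=d\}$ and let $\mathcal H$ be the convex hull of its vertices. By duality, $h(x,\delta)=\max_{\lambda\in\mathcal H}\lambda^\top(b(x)+\Psi\delta)$ on $\mathcal X\times\mathcal U$. We write $\delta=\delta^+-\delta^-$, where $\xi=(\delta^+,\delta^-)$ lies in

$$\hat{\mathcal U}:=\Big\{\xi\ge0:\ \delta_i^++\delta_i^-\le1\ \ \forall i,\quad \sum_i(\delta_i^++\delta_i^-)\le\Gamma\Big\}.$$

Affine rules are always understood to be affine in $\xi$.

A *penalty set* is a polyhedron $\mathcal P$ with $\mathcal H\subseteq\mathcal P\subseteq\mathcal D$. It defines

$$G_{\mathcal P}(x):=\sup_{\mathsf L}\ \mathsf L\big[\lambda^\top(b(x)+\Psi\delta)\big].\tag{2}$$

Here $\mathsf L$ ranges over the linear functionals on quadratic polynomials in $(\xi,\lambda)$ such that $\mathsf L[1]=1$ and $\mathsf L[f(\xi)f'(\lambda)]\ge0$ for all affine $f\ge0$ on $\hat{\mathcal U}$ and affine $f'\ge0$ on $\mathcal P$. Point evaluations are feasible, so $G_{\mathcal P}\ge g$.

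By Farkas' lemma, (2) is the linearization of Sherali and Alameddine (1992) as used by Ardestani-Jaafari and Delage (2019). They show that $G_{\mathcal D}$, which is LRC, is the value of the best affine rule. For $\mathcal P=\mathcal D\cap\{P_\lambda\lambda\le q_\lambda\}$, it is the value of the best affine rule that may violate the constraints by $P_\lambda^\top z$, with $z\ge0$, at cost $q_\lambda^\top z$. We call $\mathcal P=\mathcal H$ the *ideal penalty*.

The SDP-LRC bound $G_{\rm SDP}$ is obtained from $G_{\mathcal D}$ by adding two requirements:

- $\mathsf L[ff']\ge0$ for affine $f,f'$ that are both nonnegative on $\hat{\mathcal U}$, or both on $\mathcal D$;
- $\mathsf L[f^2]\ge0$ for every affine $f(\xi,\lambda)$.

**Proposition 1** *Given Assumption 1, LRC has tightness factor $\Gamma$.*

**Proof.** Suppose that $g_\Gamma(x)$ is finite. The functions $f_l:=\xi_l/\Gamma$, $l=1,\dots,2n$, and $f_0:=1-\sum_{l\ge1}f_l$ are nonnegative on $\hat{\mathcal U}$. They sum to one, and $\delta=\sum_lf_l\delta^l$ for suitable points $\delta^l\in\{0,\pm\Gamma e_1,\dots,\pm\Gamma e_n\}\subseteq\Gamma\mathcal U$. Weak duality gives $\lambda^\top(b(x)+\Psi\delta^l)\le g_\Gamma(x)$ on $\mathcal D$. Multiply by $f_l$, sum over $l$, and apply $\mathsf L$. □

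Our lower bounds apply to a much larger class of models.

**Definition 1** *A conservative approximation $F$ has* semidefinite size *at most $r$ if $F(x)=\inf\{\tau:(x,\tau)\in E\}$, where $E\subseteq\mathcal X\times\mathbb R$ is a projection of the solution set of an $r\times r$ linear matrix inequality and any number of linear equations. It has* linear size *at most $r$ if the matrix can be taken diagonal.*

When $\mathcal X$ is an orthant or a box, conic duality shows that LRC and SDP-LRC have polynomial size. The same holds for $G_{\mathcal P}$ whenever $\mathcal P$ is described by polynomially many inequalities, possibly with auxiliary variables. Indeed, (2) uses one homogenized copy of $\mathcal P$ for each of the $O(n)$ constraints of $\hat{\mathcal U}$. The definition also covers fixed levels of sum-of-squares hierarchies. It does not cover algorithms that generate constraints adaptively for a given first-stage objective.

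## 3 The ideal penalty

We first bound $G_{\mathcal P}$ by means of affine functions of $\lambda$. These are the dual decision rules of Bertsimas and de Ruiter (2016), now required to be feasible only on $\mathcal P$. Let $v:=\Psi^\top\lambda$.

**Lemma 1** *Let $\theta,q_1,\dots,q_n$ be affine functions of $\lambda$ that satisfy $\theta\ge0$, $q_i\ge0$ and $\theta+q_i\ge|v_i|$ on $\mathcal P$. Then*

$$G_{\mathcal P}(x)\le\sup_{\lambda\in\mathcal P}\Big(\lambda^\top b(x)+\Gamma\theta+\sum_iq_i\Big).$$

**Proof.** The polynomial $\Gamma\theta+\sum_iq_i-v^\top\delta$ equals

$$\theta\Big(\Gamma-\sum_i(\delta_i^++\delta_i^-)\Big)+\sum_i\Big[q_i(1-\delta_i^+-\delta_i^-)+\delta_i^+(\theta+q_i-v_i)+\delta_i^-(\theta+q_i+v_i)\Big],$$

so every feasible $\mathsf L$ is nonnegative on it. Moreover, $\mathsf L$ maps an affine function of $\lambda$ to at most its supremum over $\mathcal P$. □

To obtain such functions, we enlarge the recourse problem without changing its value. An *idle resource* is given by a finite set $W\subset\mathbb R^n$ that contains $0$. It adds variables $z_w\ge0$, $w\in W$, at zero cost, the constraint $\sum_wz_w\le0$, and the term $\sum_wz_w\Psi w$ on the left-hand side of $By\ge b(x)+\Psi\delta$. Since $z=0$ is forced, $h$ is unchanged.

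The dual gains a multiplier $\pi$, restricted only by $\pi\ge w^\top v$ for $w\in W$, together with the slacks of these inequalities. At every vertex, therefore,

$$\pi=\max_{w\in W}w^\top v,\tag{3}$$

since otherwise $\pi$ could move in both directions.

**Theorem 1** *Given Assumption 1 and an integer $1\le k\le\Gamma$, one can add idle resources with at most $(n^2+1)(n+2)(2n+3)^k$ variables in total so that the ideal penalty of the enlarged problem has tightness factor $1+1/\sqrt k$. For $k=\Gamma$ it is exact.*

Taking $k=\min\{\Gamma,\lceil\varepsilon^{-2}\rceil\}$ gives the factor $1+\varepsilon$.

**Proof.** We use the standard device of estimating an order statistic from a sample. Let $e$ be a random subset of $\{1,\dots,n\}$ that contains each index with probability $k/\Gamma$, pairwise independently. By Carathéodory's theorem, we may assume that $e$ takes at most $n^2+1$ values.

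For a list of indices, let $s_k$ be the sum of the $k$ largest values $|v_i|$ in the list, padded with zeros if necessary. For lists of length at most $n+1$, this is a maximum of at most $(2n+3)^k$ linear forms, including zero. For each value of $e$, add idle resources for $s_k(e)$, for $s_{k-1}(e)$, and for each $s_k(e,i)$, where $(e,i)$ is the list $e$ with one more copy of $i$ appended.

The difference $\theta_e:=s_k(e)-s_{k-1}(e)$ is the $k$-th largest value in $e$, and $s_k(e,i)-s_k(e)=(|v_i|-\theta_e)_+$. By (3), there are linear functions of the multipliers that take the values

$$\theta=\mathbb E\,\theta_e,\qquad q_i=\mathbb E\,(|v_i|-\theta_e)_+$$

at every vertex. They satisfy the conditions of Lemma 1 at the vertices, and hence on $\mathcal H$.

Fix a vertex and let $S_\tau:=\{i:|v_i|>\tau\}$. Then

$$\Gamma\theta+\sum_iq_i=\int_0^\infty\Big[\Gamma\,\mathbb P(|e\cap S_\tau|\ge k)+|S_\tau|\,\mathbb P(|e\cap S_\tau|<k)\Big]d\tau,\tag{4}$$

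whereas $\max_{\delta\in\mathcal U}v^\top\delta=\int_0^\infty\min\{|S_\tau|,\Gamma\}\,d\tau$. We compare the integrands. Write $|S_\tau|=a\Gamma$. The variable $Z:=|e\cap S_\tau|$ has mean $ka$ and variance at most $ka$.

If $a<1$, the integrand of (4) is $\Gamma[a+(1-a)\mathbb P(Z\ge k)]$. Markov's and Chebyshev's inequalities bound this probability by $a$ and by $a/(k(1-a)^2)$, and hence by their geometric mean. The integrand is thus at most $(1+1/\sqrt k)\,a\Gamma$.

If $a\ge1$, the integrand is $\Gamma[1+(a-1)\mathbb P(Z\le k-1)]$. With $w:=k(a-1)$, Cantelli's inequality gives

$$(a-1)\,\mathbb P(Z\le k-1)\le\frac wk\cdot\frac{w+k}{w+k+(w+1)^2}\le\frac1{\sqrt k}.$$

The last step follows from $w^2/\sqrt k+\sqrt k\,w\le w^2+3w+k$. This holds term by term for $k\le9$, and follows from $\sqrt k\,w\le(k+w^2)/2$ for $k\ge4$.

Hence, with $\rho=1+1/\sqrt k$, every vertex satisfies

$$\lambda^\top b(x)+\Gamma\theta+\sum_iq_i\le\max_{\delta\in\mathcal U}\lambda^\top(b(x)+\rho\Psi\delta)\le g_\rho(x),$$

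and Lemma 1 applies. If $k=\Gamma$, then $e$ is the full index set and the two integrands are equal. □

## 4 A lower bound on the size of conservative approximations

The *semidefinite rank* of a matrix is the least $r$ such that its entries can be written as $\operatorname{tr}(P_\alpha Z_\beta)$ with positive semidefinite $r\times r$ matrices. The *nonnegative rank* is defined in the same way with diagonal matrices. Both are infinite if some entry is negative. All our lower bounds come from one family of matrices.

A *design* consists of a finite set $\mathcal V$ and a list $\mathcal C$ of $\Gamma$ subsets of $\mathcal V$, each of size $K$. Let $Q$ be a power of two, and let $\mathbb F:=\mathbb F_2^{\log_2Q}$ be the set of *labels*. For a positive integer $t$, put $N:=Q^t$ and $[N]:=\{1,\dots,N\}$. The pairs $(C,i)\in\mathcal C\times[N]$ are called *columns*.

- A *plan index* $\beta=(X,T)$ consists of a word $X_{C,i}\in\mathbb F^C$ for each column, and a pointer $T_v\in[N]$ for each $v\in\mathcal V$.
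- A *scenario index* $\alpha=(S,Y)$ consists of a pointer $S_C\in[N]$ for each $C\in\mathcal C$, and a label $Y_{v,s}\in\mathbb F$ for each $(v,s)\in\mathcal V\times[N]$.

Each index thus points into the other's table. The selected words and labels are $z_C:=X_{C,S_C}$ and $w_v:=Y_{v,T_v}$, and their *agreement* is

$$\operatorname{ag}(\alpha,\beta):=\#\{(C,v):\ v\in C,\ z_C(v)=w_v\}.$$

Column $(C,i)$ *uses* the $K$ pairs $(v,X_{C,i}(v))$, $v\in C$. We call $\beta$ *good* if, for every $s\le\Gamma$, any $s$ columns together use at least $(K-2t)s$ distinct pairs.

**Proposition 2** *Fix a design, an integer $\ell\ge6$ and a number $\vartheta\ge0$. Consider the matrix with entries $\vartheta-\operatorname{ag}(\alpha,\beta)$, indexed by all $\alpha$ and all good $\beta$. The following hold for all sufficiently large $Q$.*

*(a) Suppose that any two members of $\mathcal C$ share at most $u$ elements, where $u\ge1$ is an integer. If $t=200\ell^2u$ and $\vartheta<\Gamma K$, the semidefinite rank exceeds $N^{\ell/10}$.*

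*(b) If $t=40$ and $\vartheta<\Gamma K/\ell^2$, the nonnegative rank exceeds $N^{\ell/10}$.*

The proof, in Appendix A, adapts the methods of Lee et al. (2015) and Chan et al. (2016). In their matrices only one side holds pointers. We need pointers on both sides because a scenario may perturb only $\Gamma$ parameters, while its dual multipliers are not sparse. The next corollary follows by the factorization argument of Yannakakis (1991) and Gouveia et al. (2013).

**Corollary 1** *Fix a design and an integer $k\ge1$. Let $\ell:=30k$, and let $t$ and $\vartheta$ be as in case (a) or (b). For $n$ sufficiently large, let $Q$ be the largest power of two with $\Gamma|\mathcal V|NQ\le n$. Suppose that there are affine functions $f_\alpha\le g$ on $\mathcal X$, points $x_\beta\in\mathcal X$, and numbers $\bar\tau$ and $\gamma>0$ such that*

$$\bar\tau-f_\alpha(x_\beta)=\gamma\,(\vartheta-\operatorname{ag}(\alpha,\beta))\qquad\text{for all $\alpha$ and all good $\beta$.}$$

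*Then every conservative approximation $F$ of size at most $n^k$, semidefinite in case (a) and linear in case (b), has $F(x_\beta)\ge\bar\tau$ for some good $\beta$.*

**Proof.** Otherwise, choose for each good $\beta$ a point $(x_\beta,\tau_\beta)\in E$ with $\tau_\beta<\bar\tau$. Let $Z_\beta\succeq0$ be a corresponding value of the matrix in Definition 1.

The affine function $\tau-f_\alpha(x)$ is nonnegative on $E$. After restriction to the smallest face of the cone that contains all feasible matrices, the system is strictly feasible. Conic duality then gives $P_\alpha\succeq0$ and $p_\alpha\ge0$ with

$$\bar\tau-f_\alpha(x_\beta)=\operatorname{tr}(P_\alpha Z_\beta)+p_\alpha+(\bar\tau-\tau_\beta).$$

In the linear case the matrices are diagonal. The relevant rank is therefore at most $n^k+2$. For large $n$, the maximality of $Q$ gives $n\le N^2$. Hence $n^k+2\le N^{3k}=N^{\ell/10}$, which contradicts Proposition 2. □

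## 5 Penalties in the robust location-transportation problem

We define a network $\mathcal N_{n,\Gamma}$ for Example 1. There are $n$ *uncertain* customers with demands $M+\delta_i$ and $n$ *certain* customers with demand $M$, where $M:=n^2$. There is a facility for every set of one or two customers. There is also one for each nonempty set $e$ or $e\cup\{i\}$ of uncertain customers, where $e$ ranges over the sample sets in the proof of Theorem 1 with $k=1$. This makes $O(n^3)$ facilities. The set $\mathcal X$ is the nonnegative orthant.

**Theorem 2** *On $\mathcal N_{n,\Gamma}$, the ideal penalty has tightness factor 2. On the other hand, there is an absolute constant $c_0>0$ with the following property. Let $k\ge1$ be an integer with $\rho:=c_0\Gamma/k^2\ge1$, and let $n$ be sufficiently large in terms of $\Gamma$ and $k$. Then every conservative approximation $F$ of semidefinite size at most $n^k$ admits a plan $x\ge0$ with*

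$$g_\rho(x)=0\qquad\text{and}\qquad F(x)\ge\Gamma/4.$$

This plan loses no sales even if all deviations are multiplied by $\rho$. Yet the model predicts the loss of a quarter of the largest possible unscaled demand surge.

**Proof.** At a dual vertex of (1), we have $\pi_e=\max_{j\in e}\lambda_j$ and $|v_i|=\lambda_i$. The facility multipliers thus supply the functions $s_1(e)$ and $s_1(e,i)$, and the proof of Theorem 1 gives $G_{\mathcal H}\le g_2$. We turn to the lower bound.

*The design.* Let $\ell:=30k$, $q:=1600\ell^2$ and $\rho:=\Gamma/(4q)$, which defines $c_0$. Take $\mathcal V:=[K]\times[q]$, where $K$ is a large multiple of $q$. By the law of large numbers, there are $\Gamma$ maps $[K]\to[q]$ whose graphs pairwise share at most $u:=2K/q$ points. Let $\mathcal C$ consist of these graphs. Then $t=200\ell^2u=K/4$.

*The plans.* Choose $Q$ as in Corollary 1. Identify the columns with distinct uncertain customers, and the triples $(v,s,y)\in\mathcal V\times[N]\times\mathbb F$ with distinct certain customers. Given a good $\beta$, call a triple *active* if $s=T_v$. Link each column $(C,i)$ to the $K$ active triples $(v,T_v,X_{C,i}(v))$, $v\in C$. With $\gamma:=2\rho/K$, the plan $x_\beta$ has the following capacities:

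- $\gamma$ at the two-customer facility of each link;
- $M+\gamma-\gamma\deg(j)$ at the private facility of an active triple $j$ with $\deg(j)$ links;
- $M+\Gamma$ at the private facility of an uncertain customer that is not a column;
- $M$ at every other private facility, and zero elsewhere.

These are nonnegative, since $\gamma\le n$ and $\deg(j)\le n$.

*No sales are lost.* At nominal demand, let each link supply its triple. This leaves spare capacity $\gamma$ at every active triple.

Now suppose that at most $\Gamma$ columns each demand an additional $\rho=\gamma K/2$. Since $\beta$ is good, any $s$ of them are linked to at least $sK/2$ triples. By Hall's theorem, each can be assigned $K/2$ of its links so that no triple is used twice. Redirect these links to the columns, and cover the affected triples from their spare capacity. The other uncertain customers cover their own increases, and decreases in demand cause no loss. This handles every vertex of $\rho\,\mathcal U$, so $g_\rho(x_\beta)=0$ by convexity.

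*The affine minorants.* Given $\alpha$, let $J$ consist of the $\Gamma$ columns $(C,S_C)$ and all triples $(v,s,Y_{v,s})$. Raising the demand of these columns by one shows that

$$f_\alpha(x):=M|J|+\Gamma-\sum_{e\cap J\ne\emptyset}x_e\le g(x).$$

The set $J$ contains $qK$ active triples. Let $\Delta$ be the sum of their degrees. Under $x_\beta$, the private facilities of $J$ have total capacity $M|J|+\gamma qK-\gamma\Delta$. Exactly $\Gamma K+\Delta-\operatorname{ag}(\alpha,\beta)$ links meet $J$. Since $\Gamma=2\gamma qK$, we obtain

$$\Gamma/4-f_\alpha(x_\beta)=\gamma\big(\Gamma K-qK/2-\operatorname{ag}(\alpha,\beta)\big).$$

Case (a) of Corollary 1, with $\vartheta=\Gamma K-qK/2$, completes the proof. □

**Remark 1** *Some dependence on $k$ is necessary. For $k\le\Gamma$, introduce a separate recourse decision for each scenario that has $k$ entries equal to $\pm\Gamma/k$ and all others zero. This gives a linear model of size $(2n)^{k+O(1)}$ with tightness factor $\Gamma/k$.*

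## 6 Conic inequalities in the multi-item newsvendor problem

Consider $m$ items with demand $\zeta=\bar\zeta+P\delta$, where $P\in\mathbb R^{m\times n}$ is a matrix of factor loadings. With overage and underage costs $c_j^o,c_j^u>0$, the mismatch cost is

$$h(x,\delta)=\sum_{j=1}^m\max\{c_j^o(x_j-\zeta_j),\ c_j^u(\zeta_j-x_j)\}.$$

The worst-case profit studied by Ardestani-Jaafari and Delage (2019) is a linear function of $x$ minus $g(x)$. Here $\mathcal D$ is a product of segments, so $\mathcal H=\mathcal D$ and penalties add nothing to this formulation. We measure quality by the ratio $F/g$.

### 6.1 Guarantees for LRC and SDP-LRC

Let $\kappa$ be the largest of the ratios $c_j^o/c_j^u$ and $c_j^u/c_j^o$. Let $\omega\ge1$ bound the ratio between the absolute values of any two nonzero entries in the same row of $P$. For instance, $\omega=1$ for any row scaling of a matrix with entries in $\{0,\pm1\}$.

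**Theorem 3** *For every $x$,*

$$G_{\mathcal D}(x)\le\kappa\big(1+\sqrt{2\Gamma}\big)\,g(x),$$

$$G_{\rm SDP}(x)\le\kappa\Big(1+\min\Big\{\sqrt{2\Gamma},\ 7(\omega\Gamma)^{1/3},\ 2\sqrt{n/\Gamma}\Big\}\Big)\,g(x).$$

*In particular, $G_{\rm SDP}\le\kappa(1+2n^{1/4})\,g$ for arbitrary loadings.*

We use two classical inequalities. The first is Khintchine's inequality $\mathbb E|\sum_i\pm a_i|\ge\|a\|_2/\sqrt2$ for independent uniform signs (Szarek 1976). The second is Grothendieck's inequality (see Khot and Naor 2012), in the form

$$\sum_j\Big\|\sum_ia_{ji}u_i\Big\|_2\le2\max\{\|A\delta\|_1:\ |\delta_i|\le\|u_i\|_2\ \ \forall i\}$$

for any matrix $A=(a_{ji})$ and any Euclidean vectors $u_i$.

**Proof.** Multiply row $j$ of $P$ and of $\bar\zeta-x$ by $\max\{c_j^o,c_j^u\}$. Call the results $A$, with rows $a_j$, and $\bar a$. Then $h(x,\delta)=\max_\mu\mu^\top(\bar a+A\delta)$. Here $\mu_j$ is an affine function of the multipliers of item $j$, and it ranges over an interval that contains $[-1/\kappa,1/\kappa]$ and lies in $[-1,1]$. Put

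$$\varphi(A):=\max_{\delta\in\mathcal U}\|A\delta\|_1,$$

abbreviated to $\varphi$. Since $\mathcal U$ is symmetric, $\kappa\,g(x)\ge\max\{\|\bar a\|_1,\varphi\}$. The objective value of a feasible $\mathsf L$ is at most $\|\bar a\|_1+\sum_j\nu_j$, where $\nu_j:=|\mathsf L[\mu_ja_j^\top\delta]|$. It remains to compare $\sum_j\nu_j$ with $\varphi$.

*Linear inequalities.* Let $p_i:=\mathsf L[\delta_i^++\delta_i^-]$, so that $0\le p_i\le1$ and $\sum_ip_i\le\Gamma$. The products of $\delta_i^\pm$ with $1+\mu_j$ and $1-\mu_j$ give $|\mathsf L[\mu_j\delta_i]|\le p_i$. Hence

$$\nu_j\le s_j:=\sum_ip_i|a_{ji}|.\tag{5}$$

Let $I$ index the $\Gamma$ columns of $A$ with the largest $\ell_1$-norms. By the Cauchy–Schwarz and Khintchine inequalities,

$$\sum_js_j\le\sum_j\sum_{i\in I}|a_{ji}|\le\sqrt\Gamma\sum_j\Big(\sum_{i\in I}a_{ji}^2\Big)^{1/2}\le\sqrt{2\Gamma}\,\varphi.$$

*Conic inequalities.* Now let $\mathsf L$ be feasible for SDP-LRC, and put $\Xi:=\mathsf L[\delta\delta^\top]\succeq0$. We have $\mathsf L[\mu_j^2]\le1$, so the Cauchy–Schwarz inequality for $\mathsf L$ gives $\nu_j^2\le a_j^\top\Xi a_j$.

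Suppose that $|f^\top\delta|\le C$ on $\mathcal U$. Applying $\mathsf L$ to $\delta_i^+(C-f^\top\delta)+\delta_i^-(C+f^\top\delta)$ gives

$$(\Xi f)_i\le Cp_i.\tag{6}$$

In particular, $\Xi_{ii}\le p_i$. Write $\Xi$ as the Gram matrix of vectors $u_i$, so that $\nu_j\le\|\sum_ia_{ji}u_i\|_2$. Since $\sum_i\sqrt{p_i}\le\sqrt{n\Gamma}$, the box $|\delta_i|\le\sqrt{p_i}$ lies in $\sqrt{n/\Gamma}\;\mathcal U$. Grothendieck's inequality yields $\sum_j\nu_j\le2\sqrt{n/\Gamma}\,\varphi$.

*The cube root.* We compare $\mathsf L$ with two kinds of scenarios. The first kind comes from the columns of $\Xi$. Taking $f=A^\top\sigma$ in (6), for all sign vectors $\sigma$, gives $\sum_j|(\Xi a_j)_i|\le\varphi p_i$. With $r_j:=\|\Xi a_j\|_1/\Gamma$, we obtain

$$\sum_jr_j\le\varphi,\qquad \nu_j^2\le\Gamma r_j\|a_j\|_\infty.\tag{7}$$

The second kind is random. Let $\tilde\delta$ have independent coordinates that equal $+1$ and $-1$ with probability $p_i/2$ each, and zero otherwise. Put $\sigma_j:=\mathbb E|a_j^\top\tilde\delta|$. Since $\tilde\delta/(1+\|\tilde\delta\|_1/\Gamma)\in\mathcal U$, we have $\sum_j\sigma_j\le2\varphi$.

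We claim that

$$\nu_j\le2\sqrt\omega\,\sigma_j+(4\omega\Gamma)^{1/3}\,\frac{r_j+2\sigma_j}{3}.\tag{8}$$

By homogeneity, assume $\|a_j\|_\infty=1$. The variable $Z:=\sum_i|a_{ji}\tilde\delta_i|$ has $\mathbb EZ=s_j$ and $\mathbb EZ^2\le s_j^2+s_j$. Hölder's inequality $\mathbb EZ\le(\mathbb E\sqrt Z)^{2/3}(\mathbb EZ^2)^{1/3}$ gives $\mathbb E\sqrt Z\ge s_j/\sqrt{1+s_j}$. Moreover, $\sum_ia_{ji}^2\tilde\delta_i^2\ge Z/\omega$. Khintchine's inequality therefore gives

$$\sigma_j\ge\frac{s_j}{\sqrt{2\omega(1+s_j)}}.$$

If $s_j\le1$, then $\nu_j\le s_j\le2\sqrt\omega\,\sigma_j$. Otherwise $s_j\le4\omega\sigma_j^2$, and multiplying (5) by (7) gives $\nu_j^3\le4\omega\Gamma r_j\sigma_j^2$. The arithmetic-geometric mean inequality then proves (8).

Summing (8) gives $\sum_j\nu_j\le(4\sqrt\omega+3(\omega\Gamma)^{1/3})\varphi$. This is at most $7(\omega\Gamma)^{1/3}\varphi$ when $\omega\le\Gamma^2$. For larger $\omega$, the bound $\sqrt{2\Gamma}\,\varphi$ is already smaller. □

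The proof only uses squares that involve a single multiplier. It therefore also applies to the cheaper block model SDP-LRC2 that Ardestani-Jaafari and Delage (2019) use for this problem.

### 6.2 Optimality of both exponents

Take $m=n$, unit costs and $x=\bar\zeta$, so that the worst-case cost is $\varphi(P)$. We now regard $P\in\mathcal X:=[-1,1]^{n\times n}$ as the argument of the approximation in Definition 1. This restricts attention to models in which the loadings enter linearly, as they do in LRC and SDP-LRC. Some such restriction is needed, since a model designed for one matrix could simply store the number $\varphi(P)$.

**Theorem 4** *There is an absolute constant $c_1>0$ such that the following holds for all integers $\Gamma,k\ge1$ and all $n$ sufficiently large in terms of $\Gamma$ and $k$. Let $F\ge\varphi$ on $[-1,1]^{n\times n}$, and suppose that $F\le\rho\,\varphi$ on $\{0,\pm1\}^{n\times n}$.*

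*(a) If $F$ has semidefinite size at most $n^k$, then $\rho\ge c_1\Gamma^{1/3}/k^2$.*

*(b) If $F$ has linear size at most $n^k$, then $\rho\ge c_1\Gamma^{1/2}/k^2$.*

**Proof.** Since $\rho\ge1$, we may assume $\Gamma\ge2$. Let $\ell:=30k$. Given a design, choose $Q$ as in Corollary 1. Index items by the triples $(v,s,y)\in\mathcal V\times[N]\times\mathbb F$ and factors by the columns $(C,i)$, and pad with zeros to obtain $n\times n$ matrices. Define

$$P_\beta\big[(v,s,y),(C,i)\big]:=\begin{cases}(-1)^{y\cdot X_{C,i}(v)}&\text{if }v\in C\text{ and }s=T_v,\\0&\text{otherwise.}\end{cases}$$

Given $\alpha$, let $\delta$ be the indicator vector of the selected columns, and let $\mu_{(v,s,y)}:=(-1)^{y\cdot Y_{v,s}}$. Then $f_\alpha(P):=\mu^\top P\delta\le\varphi(P)$. Orthogonality of characters gives $f_\alpha(P_\beta)=Q\operatorname{ag}(\alpha,\beta)$.

Next we bound $\varphi(P_\beta)$ for good $\beta$. A vertex $\delta$ of $\mathcal U$ is nonzero on at most $\Gamma$ columns. Let $n_v(y)$ count those that use the pair $(v,y)$. By Parseval's identity and the Cauchy–Schwarz inequality, the items with first coordinate $v$ contribute at most $Q\|n_v\|_2$ to $\|P_\beta\delta\|_1$. Furthermore,

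$$\|n_v\|_2\le\|(n_v-1)_+\|_1+\|n_v\|_1^{1/2}.$$

The first terms sum to at most $2t\Gamma$ because $\beta$ is good, and $\sum_v\|n_v\|_1\le\Gamma K$. Therefore

$$\varphi(P_\beta)\le Q\big(2t\Gamma+\sqrt{|\mathcal V|\,\Gamma K}\big).\tag{9}$$

For (a), let $q$ be a power of two with $\Gamma^{1/3}\le q<2\Gamma^{1/3}$. Take $\mathcal V:=\mathbb F_q^2$, and let $\mathcal C$ consist of the graphs of $\Gamma$ distinct polynomials of degree at most two. Then $K=q$, $u=2$ and $t=400\ell^2$, and (9) gives $\varphi(P_\beta)<900\ell^2Q\Gamma$. If $\rho\le\Gamma^{1/3}/(1000\ell^2)$, then $F(P_\beta)<Q\vartheta$ for all good $\beta$, where $\vartheta:=0.9\,\Gamma^{4/3}<\Gamma K$. This contradicts Corollary 1.

For (b), let $|\mathcal V|=K=\lceil\sqrt\Gamma\,\rceil$, and let every member of $\mathcal C$ equal $\mathcal V$. With $t=40$, (9) gives $\varphi(P_\beta)\le82Q\Gamma$. If $\rho\le\sqrt\Gamma/(100\ell^2)$, then $F(P_\beta)<Q\vartheta$ with $\vartheta:=0.9\,\Gamma^{3/2}/\ell^2<\Gamma K/\ell^2$. This again contradicts Corollary 1. □

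## 7 Conclusions

The two ways of tightening the linearized robust counterpart behave differently. After a polynomial enlargement of the recourse problem, the ideal penalty removes almost all the conservatism of affine rules. Yet on location-transportation networks, no compact linear or semidefinite model improves the order of the unpenalized guarantee. For newsvendor problems with bounded $\kappa$ and $\omega$, conic inequalities lower the exponent from $1/2$ to $1/3$, and both exponents are optimal in the sense of Theorem 4.

Two gaps remain. For loadings with unbounded $\omega$, we only know that the best semidefinite exponent of $\Gamma$ lies between $1/3$ and $1/2$. For location-transportation models of size $n^{k+O(1)}$, the best tightness factor lies between the orders $\Gamma/k^2$ and $\Gamma/k$.

Kothari and Lin (2026) and Pelleriti and Pokutta (2026) recently obtained exponential semidefinite lower bounds for constant-factor approximation of constraint satisfaction and related problems. Their statements do not directly give gaps that grow with an uncertainty budget, but their smoothing techniques may help to close the second gap.

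## Appendix A Proof of Proposition 2

Notation introduced in this appendix is local to it. The indices $\alpha$ and $\beta$ are independent and uniform, so $(z,w)$ is uniform. Implied constants may depend on the design, $\ell$, $t$ and $\vartheta$, but not on $Q$.

### A.1 A test function

Almost all $\beta$ are good. To see this, reveal the labels of $s\le\Gamma$ fixed columns one at a time. Each repeats an earlier pair with conditional probability at most $\Gamma/Q$. More than $2ts$ repeats therefore occur with probability $O(Q^{-2ts})=O(N^{-2s})$. There are $O(N^s)$ sets of $s$ columns, so $\beta$ fails to be good with probability $O(1/N)$.

Call a function of $(z,w)$ *$j$-local* if it depends on at most $j$ words $z_C$ and at most $j$ labels $w_v$. We construct a function $\Phi(z,w)$ with

$$|\Phi|\le N^{1/20},\qquad \mathbb E\,\Phi=1,\qquad \mathbb E[\Phi\operatorname{ag}]\ge\vartheta+\Omega(1),$$

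and with one of the following properties:

- in case (a), $\mathbb E[\Phi f^2]\ge0$ for every sum $f$ of $\ell$-local functions;
- in case (b), $\mathbb E[\Phi f]\ge0$ for every nonnegative $\ell$-local function $f$.

*Case (a).* We truncate a planted density, as in the pseudo-calibration method of Barak et al. (2019). Under the planted law, $w$ is uniform and $z_C=w|_C$ for every $C$. Its density is

$$\prod_{C}\prod_{v\in C}\ \sum_{y_{C,v}\in\mathbb F}(-1)^{y_{C,v}\cdot(z_C(v)+w_v)},$$

which expands into distinct characters with coefficient one. Let $\Phi$ be the sum of those that are $2\ell$-local. Then $\mathbb E[\Phi f]$ is the planted expectation of $f$ whenever $f$ is a sum of $2\ell$-local functions. This gives the positivity property, $\mathbb E\,\Phi=1$ and $\mathbb E[\Phi\operatorname{ag}]=\Gamma K$.

For a retained character, $y$ is supported on at most $2\ell$ members of $\mathcal C$, and $\sum_Cy_{C,v}=0$ for all but at most $2\ell$ exceptional elements $v$. There are $O(1)$ choices of these members and elements. A nonzero $y_{C,v}$ requires $v$ to be exceptional or to lie in another chosen member. This leaves at most $2\ell(2\ell+2\ell u)\le8\ell^2u$ positions. Hence $|\Phi|=O(Q^{8\ell^2u})$, which is at most $N^{1/20}=Q^{10\ell^2u}$ for large $Q$.

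*Case (b).* Take

$$\Phi:=1+\ell^{-2}\sum_C\sum_{v\in C}\big(Q\,\mathbf 1[z_C(v)=w_v]-1\big).$$

Conditionally on $\ell$ words and $\ell$ labels, all but at most $\ell^2$ terms have mean zero, and the others are at least $-1$. This gives the positivity property. The indicators are independent with mean $1/Q$, so $\mathbb E\,\Phi=1$ and

$$\mathbb E[\Phi\operatorname{ag}]=\Gamma K\big(1/Q+\ell^{-2}(1-1/Q)\big)\ge\Gamma K/\ell^2.$$

Finally, $|\Phi|=O(Q)\le Q^2=N^{1/20}$.

Suppose now that the relevant rank is $r\le N^{\ell/10}$. Define $\mathsf M(\alpha,\beta):=(\vartheta-\operatorname{ag}(\alpha,\beta))/(\Gamma K)$ for good $\beta$, and $\mathsf M(\alpha,\beta):=0$ otherwise. This matrix has rank at most $r$ and entries in $[0,1]$. Put $H:=N^{-1/20}\Phi$ and $\varepsilon:=N^{-1/10}$. The indices $\beta$ that are not good contribute $o(1)$ to $\mathbb E[\Phi\cdot(\vartheta-\operatorname{ag})]$. For large $Q$, therefore,

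$$|H|\le1,\qquad \mathbb E[H\mathsf M]\le-\varepsilon.\tag{10}$$

We will also use the following observation. A fixed set of at most $N^{1/4}$ columns contains more than $\ell$ selected columns with probability at most

$$(N^{1/4}/N)^{\ell+1}\le N^{-3\ell/4}.\tag{11}$$

The same holds for entries of $Y$ and the pointers $T$.

### A.2 Semidefinite rank

We replace both factors of $\mathsf M$ with squares of low-degree matrix functions, using the next lemma twice.

**Lemma 2** *Let $0<\eta\le1\le\Lambda$. Let $F$ and $Z$ be random symmetric $r\times r$ matrices with $\|F\|\le1$, $Z\succeq0$, $\operatorname{tr}Z\le\Lambda$, $\mathbb E\operatorname{tr}Z\le1$ and $\mathbb E\operatorname{tr}(FZ)\le-\eta$. There is a polynomial $\phi:[-1,1]\to[0,1]$ of degree $O(\eta^{-2}\log(2r\Lambda/\eta))$ such that*

$$b:=\mathbb E\operatorname{tr}\phi(F)^2\ge\frac{\eta}{8\Lambda},\qquad \mathbb E\operatorname{tr}\big(F\phi(F)^2\big)\le-\frac{\eta b}{8}.$$

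**Proof.** Let $\pi$ be the probability that $F$ has an eigenvalue at most $-\eta/2$. Then $-\eta\ge-\eta/2-\Lambda\pi$, so $\pi\ge\eta/(2\Lambda)$.

Put $\epsilon:=\eta/(16r\Lambda)$. Let $\phi(s)$ be the probability that the average of $\lceil128\eta^{-2}\ln(1/\epsilon)\rceil$ independent signs, each of mean $s$, is at most $-3\eta/8$. This is a polynomial of the required degree. Hoeffding's inequality gives $\phi\ge1/2$ on $[-1,-\eta/2]$ and $\phi\le\epsilon$ on $[-\eta/4,1]$.

The first bound yields $b\ge\pi/4\ge\eta/(8\Lambda)$. The second yields $(s+\eta/4)\phi(s)^2\le2\epsilon^2$ on $[-1,1]$. Hence $\mathbb E\operatorname{tr}(F\phi(F)^2)\le-\eta b/4+2r\epsilon^2\le-\eta b/8$. □

*Normalization.* Write $\mathsf M(\alpha,\beta)=\operatorname{tr}(P_\alpha Z_\beta)$. After restricting to the range of $\mathbb EP_\alpha$ and applying a congruence, we may assume $\mathbb EP_\alpha=I$. Then $\operatorname{tr}Z_\beta\le1$.

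Replace $P_\alpha$ with zero whenever $\operatorname{tr}P_\alpha>2r/\varepsilon$. This happens with probability at most $\varepsilon/2$. By (10), we now have

$$\mathbb EP_\alpha\preceq I,\qquad \|P_\alpha\|\le2r/\varepsilon,\qquad \mathbb E[H\operatorname{tr}(P_\alpha Z_\beta)]\le-\varepsilon/2.$$

*The first factor.* The matrix $F_\beta:=\mathbb E_\alpha[HP_\alpha]$ has norm at most one. Apply Lemma 2 to $F_\beta$ and $Z_\beta$, with $\eta=\varepsilon/2$ and $\Lambda=1$. This gives $B_\beta:=\phi(F_\beta)$ with

$$b:=\mathbb E\operatorname{tr}B_\beta^2\ge\varepsilon/16,\qquad \mathbb E[H\operatorname{tr}(P_\alpha B_\beta^2)]\le-\varepsilon b/16.$$

*The second factor.* Let $W:=\mathbb EB_\beta^2+(b/r)I$, which has trace $2b$. Define

$$G_\alpha:=W^{-1/2}\,\mathbb E_\beta[HB_\beta^2]\,W^{-1/2},\qquad Z'_\alpha:=\frac{W^{1/2}P_\alpha W^{1/2}}{2b}.$$

These satisfy the hypotheses of Lemma 2 with $\eta=\varepsilon/32$ and $\Lambda=2r/\varepsilon$. We obtain a polynomial $A_\alpha$ in $G_\alpha$ with $\mathbb E\operatorname{tr}(G_\alpha A_\alpha^2)\le-\Omega(\varepsilon^3/r)$. With $V:=(b/r)^{1/2}W^{-1/2}$, the matrices $A_\alpha$, $V$ and $B_\beta$ all have norm at most one, and

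$$\mathbb E\big[H\,\|A_\alpha VB_\beta\|_F^2\big]\le-\Omega(\varepsilon^4/r^2).\tag{12}$$

*Degree reduction.* Both polynomials have degree $O(N^{1/5}\log N)$. For fixed $T$, the matrix $F_\beta$ is an average of functions that each depend on $\Gamma$ columns of $X$. Every character in the Fourier expansion of $B_\beta$ with respect to $X$ therefore involves at most $N^{1/4}$ columns. Likewise, for fixed $S$, every character in the expansion of $A_\alpha$ with respect to $Y$ involves at most $N^{1/4}$ entries.

Let $B^\circ$ retain the characters that involve at most $\ell$ selected columns. Let $A^\circ$ retain those that involve at most $\ell$ selected entries of $Y$. By Parseval's identity and (11),

$$\mathbb E\|B_\beta-B^\circ\|_F^2\le rN^{-3\ell/4},\qquad \mathbb E\|A_\alpha-A^\circ\|_F^2\le rN^{-3\ell/4}.$$

By inclusion and exclusion over the $|\mathcal V|$ selected entries, $A^\circ$ is a signed sum of $O(1)$ conditional expectations of $A_\alpha$. Hence $\|A^\circ\|=O(1)$. The difference

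$$A_\alpha VB_\beta-A^\circ VB^\circ=(A_\alpha-A^\circ)VB_\beta+A^\circ V(B_\beta-B^\circ)$$

thus has mean squared Frobenius norm $O(rN^{-3\ell/4})$. Since $\|A_\alpha VB_\beta\|_F\le\sqrt r$, passing to $A^\circ VB^\circ$ changes the left-hand side of (12) by $O(rN^{-3\ell/8})$.

Now fix $S$, $T$ and all unselected entries of both tables. Each entry of $A^\circ VB^\circ$ is then a sum of $\ell$-local functions of the uniform pair $(z,w)$. The positivity property gives $\mathbb E[H\|A^\circ VB^\circ\|_F^2]\ge0$.

Comparing with (12), we get $\varepsilon^4/r^2=O(rN^{-3\ell/8})$, that is, $r^3=\Omega(N^{3\ell/8-2/5})$. For $\ell\ge6$ and large $Q$, this contradicts $r\le N^{\ell/10}$. This proves (a).

### A.3 Nonnegative rank

Write $\mathsf M$ as a sum of $r$ products $p(\alpha)q(\beta)$. Since $\mathsf M\le1$, each product can be scaled so that $p$ and $q$ take values in $[0,1]$. Fix one product, and let $\bar p(S):=\mathbb E_Y\,p(S,Y)$ and $\bar q(T):=\mathbb E_X\,q(X,T)$.

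Suppose that $\bar q(T)\ge N^{-\ell}$, and give $X$ the density $q(\cdot,T)/\bar q(T)$. For a set $J$ of columns, let $\operatorname{Ent}(J)$ be the relative entropy of $X_J$ with respect to the uniform law. It is at most $\ell\ln N$. Starting from $J=\emptyset$, add a set of at most $\Gamma$ columns whenever this increases $\operatorname{Ent}(J)$ by more than $\varepsilon^2/32$. The process ends with a set $J_T$ of size $O(\varepsilon^{-2}\log N)\le N^{1/4}$.

By the chain rule and Pinsker's inequality, for every $S$ the law of $z$ is within $\ell_1$-distance $\varepsilon/4$ of a law whose density depends only on the selected columns in $J_T$. When $\bar p(S)\ge N^{-\ell}$, the same construction gives a set $J'_S$ of entries of $Y$ with the analogous property for $w$.

Conditionally on $(S,T)$, we distinguish three cases.

1. If $\bar p(S)<N^{-\ell}$ or $\bar q(T)<N^{-\ell}$, then $\mathbb E[Hpq\mid S,T]\ge-N^{-\ell}$.
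2. Otherwise, suppose that $J_T$ and $J'_S$ each contain at most $\ell$ selected elements. The two reweighted tables are independent, so the law of $(z,w)$ is within $\varepsilon/2$ of one with an $\ell$-local density. The positivity property gives $\mathbb E[Hpq\mid S,T]\ge-(\varepsilon/2)\,\bar p(S)\bar q(T)$.
3. By (11), the remaining pairs $(S,T)$ have probability at most $2N^{-3\ell/4}$. For these, the conditional expectation is at least $-1$.

Summing over the $r$ products and using (10), we obtain

$$-\varepsilon\ge\mathbb E[H\mathsf M]\ge-\frac\varepsilon2\,\mathbb E\,\mathsf M-3rN^{-3\ell/4}.$$

Since $\mathbb E\,\mathsf M\le1$, this gives $r\ge N^{3\ell/4-1/10}/6$, which exceeds $N^{\ell/10}$ for large $Q$. This proves (b). □

## References

Ardestani-Jaafari, A., E. Delage. 2016. Robust optimization of sums of piecewise linear functions with application to inventory problems. *Oper. Res.* 64(2) 474–494.

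Ardestani-Jaafari, A., E. Delage. 2019. Linearized robust counterparts of two-stage robust optimization problems with applications in operations management. Les Cahiers du GERAD G-2016-69, second revision.

Barak, B., S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin. 2019. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.* 48(2) 687–735.

Ben-Tal, A., L. El Ghaoui, A. Nemirovski. 2009. *Robust Optimization*. Princeton University Press.

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Math. Program.* 99(2) 351–376.

Bertsimas, D., F. de Ruiter. 2016. Duality in two-stage adaptive linear optimization: Faster computation and stronger bounds. *INFORMS J. Comput.* 28(3) 500–511.

Bertsimas, D., V. Goyal. 2012. On the power and limitations of affine policies in two-stage adaptive optimization. *Math. Program.* 134(2) 491–531.

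Bertsimas, D., M. Sim. 2004. The price of robustness. *Oper. Res.* 52(1) 35–53.

Chan, S. O., J. R. Lee, P. Raghavendra, D. Steurer. 2016. Approximate constraint satisfaction requires large LP relaxations. *J. ACM* 63(4), Article 34.

El Housni, O., V. Goyal. 2021. On the optimality of affine policies for budgeted uncertainty sets. *Math. Oper. Res.* 46(2) 674–711.

Gouveia, J., P. A. Parrilo, R. R. Thomas. 2013. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38(2) 248–264.

Hanasusanto, G. A., D. Kuhn. 2018. Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. *Oper. Res.* 66(3) 849–869.

Khachiyan, L., E. Boros, K. Borys, K. Elbassioni, V. Gurvich. 2008. Generating all vertices of a polyhedron is hard. *Discrete Comput. Geom.* 39 174–190.

Khot, S., A. Naor. 2012. Grothendieck-type inequalities in combinatorial optimization. *Comm. Pure Appl. Math.* 65(7) 992–1035.

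Kothari, P. K., A. D. Lin. 2026. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

Lee, J. R., P. Raghavendra, D. Steurer. 2015. Lower bounds on the size of semidefinite programming relaxations. *Proc. 47th ACM STOC*, 567–576.

Pelleriti, N., S. Pokutta. 2026. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

Sherali, H. D., A. Alameddine. 1992. A new reformulation-linearization technique for bilinear programming problems. *J. Global Optim.* 2(4) 379–410.

Szarek, S. J. 1976. On the best constants in the Khinchin inequality. *Studia Math.* 58(2) 197–208.

Xu, G., S. Burer. 2018. A copositive approach for two-stage adjustable robust optimization with uncertain right-hand sides. *Comput. Optim. Appl.* 70(1) 33–59.

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43(3) 441–466.
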